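# Additive Gap between Fractional and Integer Schedules for Coflow Scheduling

Claude

*Autonomous unpublished manuscript*

#### Abstract

LP-based algorithms for coflow scheduling compute a fractional schedule and round it into an integer one. In this paper, we ask how many extra rounds this rounding needs, for unit demands in the bipartite matching model with all release times zero. For $k$ coflows and time horizon $T$, known algorithms delay each coflow by $O(\min\{k,\sqrt T\})$ rounds. We show that this is optimal: a delay of $\Omega(k)=\Omega(\sqrt T)$ can be unavoidable, even on weighted average and even if every node is used by at most two coflows. We also show that, for every $\epsilon>0$, it is NP-hard to distinguish delay $0$ from delay larger than $T^{1/2-\epsilon}$. In contrast, if every sender is used by only one coflow, we give a polynomial-time rounding algorithm with delay $O(\log k)$, and we prove that a delay of $\Omega((\log k/\log\log k)^{1/5})$ can be necessary.

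**Keywords and phrases** coflow scheduling, additive integrality gap, list edge coloring, induced matching, open shop

## 1 Introduction

A coflow, introduced by Chowdhury and Stoica [10], is a collection of data transfers that is finished only when all of them are. In the bipartite matching model, coflows $F_1,\dots,F_k$ are multigraphs on a common bipartition $(X,Y)$, and each edge is a demand for one unit of data. An integer schedule processes a matching in each round, and a fractional schedule processes a fractional matching. The usual objective is the weighted completion time $\sum_i w_iC_i$.

Fukunaga [13] analyzed the time-indexed LP relaxation of this problem in two steps. The first step produces a fractional schedule, and hence a deadline $d_i$ for each coflow. The second step represents the integer schedules that meet these deadlines as perfect matchings of a hypergraph. He guaranteed a perfect matching by doubling every round and applying the theorem of Aharoni and Haxell [1]. With $T=\max_i d_i$, this adds $T$ rounds.

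Later algorithms keep the two steps and make the second one cheaper. Rohwedder and Schnaars [18] and Cherniavskii et al. [8] divide time into blocks and add a constant number of rounds to each block. The latter obtain the approximation factors 2.77 without release times and 3.17 with them. Without release times, rounding by blocks delays each coflow by $O(\min\{k,\sqrt T\})$ rounds. The only lower bound that we know of is an example in [18] where the deadlines cannot be met exactly.

This leaves a basic question: *how many extra rounds are really needed?* One might expect a constant. For a single coflow, Kőnig's theorem shows that none is needed. Moreover, without release times any demand may be processed early, so an idle node seems able to work ahead.

### 1.1 Our contribution

We show that $\Theta(\sqrt T)$ extra rounds are needed in the worst case, and we identify a restriction under which polylogarithmically many are necessary and sufficient. Release times are zero unless stated otherwise.

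Our lower bound amplifies a constant-size obstruction. The difficulty is to make its losses accumulate, since a schedule that has been delayed once can use the spare time to work ahead. We prevent this with two devices. The first imitates a time window by deadlines alone, and shares its inevitable leakage among many copies of the instance. The second places the obstructions on the induced matchings of a Ruzsa–Szemerédi graph, so that the demands of one obstruction are useless for repairing another.

The lower bound uses nodes that belong to two coflows. We say that an instance has *private senders* if every node of $X$ belongs to only one coflow. This case includes the classical open shop with due dates, and it behaves very differently.

Our contributions are as follows.

- We construct instances with $T=k^2$, in which every node belongs to at most two coflows, such that the weighted average delay of every integer schedule is at least $\sqrt T/240$ (Theorem 6). Thus rounding by blocks is optimal up to a constant factor, in terms of both $k$ and $T$.
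- We prove that it is NP-hard to distinguish delay $0$ from delay larger than $T^{1/2-\epsilon}$, even if a fractional schedule is given (Theorem 7). For minimizing the makespan of coflows with release times, additive error $O(\sqrt{\mathrm{OPT}})$ is therefore achievable while $\mathrm{OPT}^{1/2-\epsilon}$ is NP-hard (Corollary 8).
- For private senders, we give a polynomial-time rounding algorithm with delay at most $6\lceil\log_2k\rceil$ (Theorem 11). We also show that the worst-case delay is $\Omega((\log k/\log\log k)^{1/5})$ (Theorem 14). These bounds also describe the cost of allowing preemption only at integer times in an open shop (Corollary 15).

These results concern the rounding step. They do not change the known bounds on the multiplicative integrality gap for the weighted completion time.

### 1.2 Organization

Section 2 gives definitions and reviews related studies. Section 3 proves the $\Omega(\sqrt T)$ lower bound, and Section 4 proves the hardness results. Sections 5 and 6 give the upper and lower bounds for private senders. Section 7 concludes the paper.

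## 2 Preliminary facts and related studies

### 2.1 Coflow scheduling with deadlines

We write $[n]=\{1,\dots,n\}$. Let $F$ be the disjoint union of the coflows, and let $\delta(v)$ be the set of edges incident to $v$. Nodes in $X$ are *senders*, and nodes in $Y$ are *receivers*. A node *belongs to* $F_i$ if it is incident to a demand of $F_i$. Parallel demands are listed individually, and times are written in unary.

A *fractional schedule* consists of numbers $x_{t,e}\ge0$, for rounds $t=1,2,\dots$ and demands $e\in F$, such that
$$\sum_t x_{t,e}=1\quad(e\in F),\qquad\qquad \sum_{e\in\delta(v)}x_{t,e}\le1\quad(v\in X\cup Y,\ t\ge1).$$
It is an *integer schedule* if all $x_{t,e}$ are $0$ or $1$. The completion time $C_i$ is the last round in which a positive amount of $F_i$ is processed. If $F_i$ has a release time $r_i$, it may be processed only after round $r_i$.

Positive integer deadlines $d_1,\dots,d_k$ are *fractionally feasible* if some fractional schedule has $C_i\le d_i$ for all $i$. Such a schedule can be found by linear programming. We call $T=\max_id_i$ the *horizon*. The *delay* of an integer schedule is $\max_i(C_i-d_i)$. Thus, delay at most $\lambda$ is attainable exactly when the hypergraph of [13] has a perfect matching after adding $\lambda$ rounds that every demand may use.

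Deadlines obtained from a fractional schedule also appear in the work of Im et al. [16] on matroid coflows, where they can be met exactly. For bipartite matchings, deciding whether they can be met is NP-hard [18]. See [19] for non-bipartite graphs.

### 2.2 Rounding by blocks

Given integers $0=\tau_0<\tau_1<\dots<\tau_h$, we call the rounds in $(\tau_{j-1},\tau_j]$ the $j$-th *block*. The next result is a special case of [8, Theorem 4]. It was proved earlier with $+2$ in place of $+1$ in [18, Lemma 11].

▶ **Theorem 1** (Cherniavskii et al. [8]). *Let $x$ be a fractional schedule that ends by round $\tau_h$. In polynomial time, each demand can be assigned to a block in which $x$ processes part of it, so that every node has at most $\tau_j-\tau_{j-1}+1$ demands assigned to the $j$-th block.*

By Kőnig's theorem, the demands of the first $j$ blocks can then be finished by round $\tau_j+j$. We may take the $\tau_j$ to be the distinct deadlines, or the multiples of $\lceil\sqrt T\rceil$. This gives the following bound.

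▶ **Corollary 2.** *For fractionally feasible deadlines, an integer schedule with delay at most $\min\{k,\,2\lceil\sqrt T\rceil\}$ can be computed in polynomial time.*

### 2.3 Induced matchings and stable matchings

A matching $M$ of a graph is *induced* if every edge whose two ends are covered by $M$ lies in $M$. Graphs that decompose into large induced matchings go back to Ruzsa and Szemerédi [20]; see also [3]. We use two standard examples: the hypercube, and a graph based on Behrend's idea [5] of taking vectors of equal length.

Suppose that every node of a bipartite multigraph has a strict preference order on its incident edges. A matching is *stable* if every edge outside it has an end that is matched by an edge it prefers. A stable matching exists and can be found in polynomial time [14]. Galvin [15] colored edges by removing stable matchings repeatedly. His method was refined in [7], and it was applied to coflows with release times in [8].

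## 3 Lower bound on the delay

We first reduce the task to one about list edge coloring, where time windows are rigid. We then construct list instances that are fractionally colorable but far from colorable.

### 3.1 Reduction from list edge coloring

A *tight list instance* $(G,L)$ with $q$ colors is a bipartite graph $G$ with a list $L(v)\subseteq[q]$ for every vertex, such that $|L(v)|=\deg(v)$. We assume that every color occurs in some list. Such instances are timetabling problems in the sense of Even, Itai, and Shamir [12].

The colors *available* to an edge $uv$ are those in $L(u)\cap L(v)$. A *partial coloring* gives available colors to some edges so that adjacent edges get different colors. Let $\operatorname{def}(G,L)$ be the minimum number of edges that a partial coloring leaves uncolored. A *fractional coloring* consists of numbers $y_{c,e}\ge0$ that vanish unless $c$ is available to $e$, and that satisfy $\sum_cy_{c,e}=1$ for every $e$ and $\sum_{e\in\delta(v)}y_{c,e}\le1$ for every $v$ and $c$.

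▶ **Lemma 3.** *From a tight list instance $(G,L)$ with $n$ vertices and $q$ colors, one can construct in polynomial time coflows $F_1,\dots,F_q$ with deadlines $d_c=cq$ and positive weights $w_c$ that have the following properties.*

*(a) Every node belongs to at most two coflows, and every fractional schedule has $C_c\ge d_c$ for all $c$.*

*(b) A fractional coloring $y$ gives a fractional schedule that meets the deadlines. Each value of this schedule is $0$, $1$, or a value of $y$.*

*(c) Every integer schedule satisfies*
$$\sum_{c}w_c(C_c-d_c)\ \ge\ \frac{\operatorname{def}(G,L)}{4n}\sum_cw_c .$$

**Proof.** Let $T=q^2$, and call the rounds in $((c-1)q,cq]$ the $c$-th *period*. For every vertex $v$ of $G$ and every $b\in[q]$, create a node $v_b$ and its *twin* $v'_b$. For every $v$ and $c\in L(v)$, create a *gate* $g=g_{v,c}$ and three nodes $g^-,g^+,g^{++}$ attached to this gate only. The nodes $v_b$, $g$, and $g^{++}$ lie on the side of $v$, and the others lie on the opposite side. The demands are as follows.

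- For every edge $uv$ of $G$ and $b\in[q]$, the coflow $F_q$ has a *main demand* $u_bv_b$.
- For every $v$ and $b$, the coflow $F_q$ has $T-|L(v)|$ parallel *fillers* $v_bv'_b$.
- For every $v$, $b$, and $c\in L(v)$, the coflow $F_q$ has a *token* $v'_bg_{v,c}$.
- For every gate $g=g_{v,c}$, there are $(c-1)q$ demands $gg^-$ in $F_{c-1}$ (none if $c=1$), $T-cq$ demands $gg^+$ in $F_q$, and $cq$ demands $g^+g^{++}$ in $F_c$.

Set $w_c=1$ for $c<q$ and $w_q=q+1$, so that $\sum_cw_c=2q$.

(a) A gate $g_{v,c}$ belongs only to $F_{c-1}$ and $F_q$, and its node $g^+$ belongs only to $F_c$ and $F_q$. Every other node belongs to at most one coflow. The $cq$ parallel demands $g^+g^{++}$ force $C_c\ge cq$.

(b) For each gate $g=g_{v,c}$, process the demands $gg^-$ before the $c$-th period, the demands $gg^+$ after it, and the demands $g^+g^{++}$ in the first $cq$ rounds. In round $(c-1)q+b$, process the amount $y_{c,uv}$ of each main demand $u_bv_b$, and process the token $v'_bg_{v,c}$ for every $v$ with $c\in L(v)$. In this way $v_b$ and $v'_b$ are used only in the same $|L(v)|$ rounds. Process their fillers in the remaining $T-|L(v)|$ rounds.

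(c) Fix an integer schedule. Let $\lambda_c=C_c-d_c\ge0$, $\lambda_0=0$, and $\lambda=\lambda_q$. Call a token at $g_{v,c}$ *punctual* if it is processed in the $c$-th period.

Consider a gate $g=g_{v,c}$. It processes $(c-1)q$ demands $gg^-$ by round $(c-1)q+\lambda_{c-1}$. Hence at most $\lambda_{c-1}$ of its tokens are processed before the $c$-th period. Similarly, $g^+$ processes at most $\lambda_c$ demands $gg^+$ in the first $cq$ rounds. Hence at least $T-cq-\lambda_c$ rounds in $(cq,T+\lambda]$ are taken by demands $gg^+$, which leaves at most $\lambda_c+\lambda$ of these rounds for tokens. In total, at most $\lambda_{c-1}+\lambda_c+\lambda$ tokens at $g$ are not punctual.

Next, consider a node $v_b$. Exactly $|L(v)|+\lambda$ of the first $T+\lambda$ rounds contain no filler $v_bv'_b$, and $|L(v)|$ of these contain a token at $v'_b$. Therefore, at most $\lambda$ main demands at $v_b$ are processed in a round in which $v'_b$ processes no token.

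Call a main demand $u_bv_b$ *good* if both $u'_b$ and $v'_b$ process punctual tokens in its round. If this round lies in the $c$-th period, then $c\in L(u)\cap L(v)$, and we give $uv$ the color $c$. For fixed $b$, this is a partial coloring of $G$, because $v'_b$ has only one token for each color. Thus at least $q\operatorname{def}(G,L)$ main demands are not good.

Each of these has an end whose twin processes either no token or a token that is not punctual. A token accounts for at most one main demand, and each color has at most $n$ gates. Consequently,
$$q\operatorname{def}(G,L)\le nq\lambda+n\sum_{c=1}^q(\lambda_{c-1}+\lambda_c+\lambda)\le2n\Big(q\lambda+\sum_{c=1}^q\lambda_c\Big)=2n\sum_cw_c\lambda_c .$$
Since $\sum_cw_c=2q$, this proves (c). ◀

### 3.2 Amplification by induced matchings

To apply Lemma 3, we need $\operatorname{def}(G,L)/n$ to be of order $q$. Disjoint copies of a fixed instance do not increase this ratio, so we let the copies share their vertices.

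▶ **Lemma 4.** *Let $(G_0,L_0)$ be a tight list instance with $n_0$ vertices and $q_0$ colors. Let $R$ be a bipartite graph with at most $\nu$ vertices on each side, whose edges are partitioned into nonempty induced matchings $M_1,\dots,M_N$. Then one can construct in polynomial time a tight list instance $(G,L)$ with at most $n_0\nu$ vertices and $Nq_0$ colors such that*
$$\operatorname{def}(G,L)=|E(R)|\cdot\operatorname{def}(G_0,L_0).$$
*A fractional coloring of $(G_0,L_0)$ gives one of $(G,L)$ with the same nonzero values.*

**Proof.** Let $(X_0,Y_0)$ and $(X_R,Y_R)$ be the bipartitions of $G_0$ and $R$. The sides of $G$ are $X_0\times X_R$ and $Y_0\times Y_R$. Join $(u,\alpha)$ to $(v,\beta)$ whenever $uv\in E(G_0)$ and $\alpha\beta\in E(R)$. The color set is $[N]\times[q_0]$, and
$$L(v,\alpha)=\{(j,c): M_j\text{ covers }\alpha,\ c\in L_0(v)\}.$$
Both the degree of $(v,\alpha)$ and the size of its list equal $\deg_{G_0}(v)\deg_R(\alpha)$, so the instance is tight.

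The edges of $G$ are partitioned into copies of $G_0$, one for each edge $\alpha\beta$ of $R$. Suppose that $\alpha\beta\in M_j$. Since the matchings are induced, no other matching covers both $\alpha$ and $\beta$. Hence the colors available to the copy of an edge $uv$ are exactly the pairs $(j,c)$ with $c\in L_0(u)\cap L_0(v)$. Two copies that share a vertex come from different matchings, and so they use disjoint sets of colors. The copies are therefore colored independently, both integrally and fractionally, and each of them is equivalent to $(G_0,L_0)$. ◀

▶ **Lemma 5.** *There is a tight list instance with 10 vertices and 3 colors that has a half-integral fractional coloring and satisfies $\operatorname{def}\ge1$.*

**Proof.** Identify the colors with $\mathbb Z_3$. Partition the edges of $K_4$ into three perfect matchings, called types $\gamma\in\mathbb Z_3$, and subdivide every edge once. The four original vertices have the list $\mathbb Z_3$. A vertex that subdivides an edge of type $\gamma$ has the list $\mathbb Z_3\setminus\{\gamma\}$. Giving each edge half of each of its two available colors is a fractional coloring.

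Suppose that all edges could be colored. At an original vertex, the map from types to colors is a permutation without fixed points. Hence it is $\gamma\mapsto\gamma+1$ or $\gamma\mapsto\gamma-1$. The two halves of a subdivided edge have different colors, so any two original vertices use different maps. This is impossible for four vertices. ◀

We now prove the lower bound.

▶ **Theorem 6.** *For every $k\ge12$ divisible by 6, there is an instance with $k$ weighted coflows, in which every node belongs to at most two coflows, with the following properties. The deadlines $d_i=ik$ are met by a half-integral schedule, so $T=k^2$. Every integer schedule satisfies*
$$\sum_iw_iC_i\ \ge\ \sum_iw_id_i+\frac{\sqrt T}{240}\sum_iw_i .$$
*In particular, every integer schedule has delay at least $k/240=\sqrt T/240$.*

**Proof.** Let $p=k/6$, and let $R$ be the hypercube on $\{0,1\}^p$, with sides given by the parity of the coordinate sum. For $j\in[p]$ and $\eta\in\{0,1\}$, let $M_{j,\eta}$ consist of the edges in direction $j$ whose even end has $j$-th coordinate $\eta$. An even and an odd vertex covered by $M_{j,\eta}$ differ in coordinate $j$. If they are adjacent, then their edge has direction $j$ and lies in $M_{j,\eta}$. Thus $E(R)$ is partitioned into $2p$ induced matchings, which are nonempty since $p\ge2$.

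Apply Lemma 4 to $R$ and the instance of Lemma 5. The result has $6p=k$ colors, $n\le10\cdot2^{p-1}$ vertices, a half-integral fractional coloring, and $\operatorname{def}\ge p2^{p-1}$. Hence $\operatorname{def}/(4n)\ge p/40=k/240$, and Lemma 3 completes the proof. ◀

By Lemma 3(a), $\sum_iw_id_i$ is the optimal value over fractional schedules. Theorem 6 therefore also separates the integer optimum from the fractional optimum.

▶ **Remark.** Blocks of length $\lceil1/\epsilon\rceil$ in Theorem 1 give $C_i\le(1+\epsilon)d_i+O(1/\epsilon)$, as in [8, 18]. This trade-off is optimal too. If $C_i\le(1+\epsilon)d_i+\beta$ can always be attained, then Theorem 6 gives $\beta\ge k/240-\epsilon k^2$. Choosing $k$ close to $1/(480\epsilon)$ yields $\beta=\Omega(1/\epsilon)$ as $\epsilon\to0$.

## 4 Hardness of rounding

The instances in Theorem 6 have size exponential in $k$. In this section, we replace the hypercube by a graph of polynomial size, at a small loss in the exponent.

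▶ **Theorem 7.** *Fix $\epsilon\in(0,1/2)$. Given an instance with deadlines and a fractional schedule that meets them, it is NP-hard to distinguish between the following cases, even if every node belongs to at most two coflows.*

*(i) Some integer schedule meets all the deadlines.*

*(ii) Every integer schedule has delay larger than $T^{1/2-\epsilon}$.*

**Proof.** Deciding whether a partial Latin square can be completed is NP-complete [11]. Take the rows and columns as vertices, the empty cells as edges, and the missing symbols as lists. After discarding unused colors, we obtain a tight list instance $(G_0,L_0)$ that has $\operatorname{def}=0$ exactly when the square can be completed.

We look for a fractional coloring by linear programming. If there is none, the square cannot be completed, and we replace $(G_0,L_0)$ by the instance of Lemma 5. We may thus assume that a fractional coloring is known. Let $n_0$ and $q_0$ be the numbers of vertices and colors.

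Fix an integer $p\ge5$ with $(p-4)/(2p+3)\ge1/2-\epsilon$, and let $s=\max\{n_0,\,q_0,\,p2^{p+2}+1\}$. The squared length of a vector in $[s]^p$ lies in $[ps^2]$. Hence we can find a set $A\subseteq[s]^p$ of $\lceil s^{p-2}/p\rceil$ vectors of equal length.

Let $R$ have sides $[s]^p$ and $[2s]^p$, taken as disjoint sets. Join each $\alpha$ on the first side to $\alpha+a$ on the second side, for all $a\in A$. For $a\in A$ and $\gamma\in[ps^2]$, define the matching
$$M_{a,\gamma}=\{(\alpha,\alpha+a):\langle\alpha,a\rangle=\gamma\}.$$
These matchings partition $E(R)$.

To see that they are induced, suppose that $M_{a,\gamma}$ covers both ends of an edge $(\alpha,\alpha+a')$. Then $\langle\alpha,a\rangle=\gamma$ and $\langle\alpha+a',a\rangle=\gamma+\|a\|^2$, so $\langle a',a\rangle=\|a\|^2$. Since $\|a'\|=\|a\|$, we get $a'=a$, and the edge lies in $M_{a,\gamma}$.

The number of nonempty matchings is at most $|A|ps^2\le2s^p$, and $|E(R)|=s^p|A|\ge s^{2p-2}/p$. Lemma 4 gives an instance with $q\le2s^{p+1}$ colors and $n\le2^ps^{p+1}$ vertices. Lemma 3 turns it into a coflow instance with $T=q^2\le s^{2p+3}$, together with a fractional schedule that meets the deadlines. The construction takes polynomial time.

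If $\operatorname{def}(G_0,L_0)=0$, then Lemma 3(b) gives case (i). Otherwise, Lemma 3(c) shows that every integer schedule has delay at least
$$\frac{|E(R)|}{4n}\ \ge\ \frac{s^{p-3}}{p2^{p+2}}\ >\ s^{p-4}\ \ge\ T^{1/2-\epsilon}.$$
This is case (ii). ◀

Reversing time exchanges deadlines and release times. Let $r_i=T-d_i$ and $\lambda\ge0$. The map $t\mapsto T+\lambda+1-t$ is a bijection between schedules with $C_i\le d_i+\lambda$ for all $i$ and schedules that respect the release times $r_i$ and end by round $T+\lambda$.

▶ **Corollary 8.** *Consider minimizing the makespan $\max_iC_i$ over integer schedules of coflows with release times, and let $\mathrm{OPT}$ be the optimal value. Makespan at most $\mathrm{OPT}+2\lceil\sqrt{\mathrm{OPT}}\rceil$ can be achieved in polynomial time. For every $\epsilon\in(0,1/2)$, achieving makespan at most $\mathrm{OPT}+\mathrm{OPT}^{1/2-\epsilon}$ is NP-hard.*

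**Proof.** For the first claim, find the least $T$ for which the deadlines $T-r_i$ are fractionally feasible. Then $T\le\mathrm{OPT}$, and we apply Corollary 2 and reverse time. For the second claim, reverse the instances of Theorem 7. They have $\mathrm{OPT}\le T$ in case (i), and $\mathrm{OPT}>T+T^{1/2-\epsilon}$ in case (ii). ◀

## 5 Polynomial-time rounding algorithm for private senders

Let $x$ be a fractional schedule that meets the deadlines. In this section, $\tau_1<\dots<\tau_h$ are the distinct deadlines, $\tau_0=0$, and $K=3\lceil\log_2h\rceil$. For a sender $u$, let $d(u)$ be the largest deadline of a coflow to which $u$ belongs.

Theorem 1 controls the load of each block separately, and so its errors add up. We instead control the load of every prefix of the blocks. The resulting assignment may overload individual blocks, so we use it only to define preferences for stable matchings. The outline is given in Algorithm 1.

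**Algorithm 1** Rounding Algorithm.

1. Assign the demands to blocks by Lemma 9.
2. Give each demand a label $t(e)$ in its block by Lemma 10.
3. Let receivers prefer smaller labels and senders prefer larger labels, breaking ties arbitrarily.
4. In each round, process a stable matching of the remaining demands.

The first lemma is proved by iterated rounding in the style of Beck and Fiala [4]. Its logarithmic error comes from merging intervals, as in Bohus's bound for the discrepancy of permutations [6].

▶ **Lemma 9.** *In polynomial time, each demand can be assigned to a block in which $x$ processes part of it, so that the following holds for every node $v$ and every $j$. The number of demands in $\delta(v)$ assigned to the first $j$ blocks differs from $\sum_{t\le\tau_j}\sum_{e\in\delta(v)}x_{t,e}$ by at most $K$.*

**Proof.** The case $h=1$ is trivial, so assume $h\ge2$. Initialize $z_{j,e}$ to the amount of $e$ that $x$ processes in the $j$-th block, and write $P_v(j)=\sum_{i\le j}\sum_{e\in\delta(v)}z_{i,e}$. We modify $z$ while keeping $z\ge0$ and $\sum_jz_{j,e}=1$. A variable that equals $0$ or $1$ is never changed again.

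For each node $v$, we maintain a rooted forest on $\{0,\dots,h\}$. Its set of roots is denoted by $J_v$. Initially every element is a root, and $0$ and $h$ always remain roots. We maintain the invariant that $P_v(j)$ has its initial value for all $j\in J_v$. For $j=0$ and $j=h$ this holds automatically.

Two consecutive elements $a<b$ of $J_v$ define a *cell*, which consists of the variables $z_{j,e}$ with $a<j\le b$ and $e\in\delta(v)$. While there is a fractional variable, we perform one of two steps.

*Merging.* Suppose that some $v$ with $|J_v|\ge3$ has a cell with at most three fractional variables, and let $a,b$ be its ends. At most one of them lies in $\{0,h\}$. If one does, make the other its child. Otherwise, make the root of the smaller tree a child of the other root, breaking ties arbitrarily.

*Moving.* Suppose that no merging is possible. Let $f$ be the number of fractional variables, and let $f_v$ be the number of those whose demand is incident to $v$. Then $\sum_vf_v=2f$.

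A demand with a fractional variable has at least two of them, so the demands impose at most $f/2$ equations on the fractional variables. A node $v$ imposes $|J_v|-2$ further equations. If this number is positive, it is less than $f_v/4$, because each of the $|J_v|-1$ cells has at least four fractional variables. Hence there are fewer than $f$ equations in total. We move $z$ to a vertex of the polytope defined by these equations and the bounds $0\le z\le1$. This makes at least one more variable integral.

The process ends after polynomially many steps with an integral $z$, which defines the assignment. Let $E_v(j)$ be the final value of $P_v(j)$ minus its initial value. Then $E_v(j)=0$ for every root $j$.

At the moment when $j$ becomes a child of $j'$, both $P_v(j)$ and $P_v(j')$ have their initial values. Up to sign, their difference is the sum of the variables of one cell, and at most three of these change afterwards. Thus $|E_v(j)-E_v(j')|\le3$.

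While the root of a tree lies in $[h-1]$, the depth of an element increases only when the size of its tree at least doubles. Such a tree has at most $h-1$ elements, and attaching it to $0$ or $h$ adds one more level. Every depth is therefore at most $\lfloor\log_2(h-1)\rfloor+1=\lceil\log_2h\rceil$. Hence $|E_v(j)|\le K$. ◀

▶ **Lemma 10.** *In polynomial time, one can give every demand $e=uv$ with $u\in X$ a label $t(e)\in[d(u)]$ such that*
$$|\{e\in\delta(v):t(e)\le t\}|\le t+K\qquad(v\in Y,\ 0\le t\le T),\tag{1}$$
$$|\{e\in\delta(u):t(e)>t\}|\le d(u)-t+K\qquad(u\in X,\ 0\le t\le d(u)).\tag{2}$$

**Proof.** Take the assignment of Lemma 9. Consider the graph of the demands assigned to a block of length $\ell$. Split every node of degree more than $\ell$ into one node of degree $\ell$ and several nodes of degree one. By Kőnig's theorem, the resulting graph has a proper edge coloring whose colors are the $\ell$ rounds of the block. Use these colors as labels. Since $x$ meets the deadlines and $d(u)$ is the end of a block, we have $t(e)\le d(u)$.

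Each original node sees every label of the block at most once, or sees every label at least once. Therefore, for every node $v$, the function $t\mapsto|\{e\in\delta(v):t(e)\le t\}|-t$ is monotone on each interval $[\tau_{j-1},\tau_j]$. It thus suffices to verify (1) and (2) for $t=\tau_j$.

In $x$, a receiver has load at most $\tau_j$ in the first $\tau_j$ rounds. A sender $u$ has load at most $d(u)-\tau_j$ after these rounds. Both inequalities now follow from Lemma 9. ◀

▶ **Theorem 11.** *Algorithm 1 runs in polynomial time and finishes all demands at each sender $u$ by round $d(u)+6\lceil\log_2h\rceil$. In particular, for instances with private senders, its delay is at most $6\lceil\log_2h\rceil$, where $h\le\min\{k,T\}$ is the number of distinct deadlines.*

**Proof.** Let $e=uv$ with $u\in X$, and let $t=t(e)$. By (1), the receiver $v$ prefers at most $t+K-1$ other demands to $e$. By (2) applied to $t-1$, the sender $u$ prefers at most $d(u)-t+K$ other demands to $e$. By stability, one of these at most $d(u)+2K-1$ demands is processed in every round before $e$ is. Hence $e$ is processed by round $d(u)+2K$. ◀

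## 6 Lower bound for private senders

In this section, we show that the delay in Theorem 11 cannot be reduced to a constant. We encode all plays of an online balancing game in one instance. The game is a variant of the carpool problem, and our strategy follows the idea of grouping players with equal balance used by Ajtai et al. [2]. Representing all plays by a tree is reminiscent of Hoffman's example in discrepancy theory (see [17]).

Fix an integer $D\ge2$, and set
$$H=2D+1,\qquad s=40H^2,\qquad n=400H^3.$$
There are $n$ *main receivers*, identified with $[n]$.

Consider the tree of all sequences of at most $n/2$ subsets of $[n]$, each of size $s$, in which the children of a sequence extend it by one set. We traverse this tree in depth-first order. Each nonempty sequence $\sigma$ gets an *opening phase* of $s/2$ rounds when it is entered, and a *closing phase* of $s/2$ rounds when it is left. Let the opening phase end at time $o_\sigma$, and let the closing phase be $(c_\sigma,d_\sigma]$. The total number $T$ of rounds satisfies $T\le sn\cdot n^{sn/2}=2^{O(D^5\log D)}$.

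For each nonempty $\sigma$, we create two senders $u_\sigma,b_\sigma$ and a receiver $a_\sigma$. We describe their demands together with a fractional schedule.

- The sender $u_\sigma$ has deadline $d_\sigma$. It has one *main demand* to each of the $s$ receivers in the last set of $\sigma$. Each main demand is processed at rate $1/s$ throughout the opening and closing phases of $\sigma$.
- The sender $u_\sigma$ also has $c_\sigma-o_\sigma$ demands to $a_\sigma$, processed in the rounds $(o_\sigma,c_\sigma]$.
- The sender $b_\sigma$ has deadline $o_\sigma$. It has $o_\sigma$ demands to $a_\sigma$, processed in the first $o_\sigma$ rounds.

We then fill up the main receivers. Let $Q_v(t)$ be the capacity of $v\in[n]$ that is left unused in the first $t$ rounds. For each positive integer $i\le Q_v(T)$, add a new sender with one *padding demand* to $v$. Its deadline is the first $t$ with $Q_v(t)\ge i$. The padding demands are processed in order, using the unused capacity.

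Senders with equal deadlines form one coflow. The instance therefore has private senders, $k\le T$, and fractionally feasible deadlines.

Suppose, for a contradiction, that an integer schedule has delay at most $D$.

▶ **Lemma 12.** *At least $s/2-2D$ main demands of $u_\sigma$ are processed by round $o_\sigma$.*

**Proof.** The $o_\sigma$ demands of $b_\sigma$ are finished by round $o_\sigma+D$. Hence at most $D$ demands $u_\sigma a_\sigma$ are processed by round $o_\sigma$, and at least $c_\sigma-o_\sigma-D$ are processed later. After round $o_\sigma$, the sender $u_\sigma$ has $c_\sigma-o_\sigma+s/2+D$ rounds available. At most $s/2+2D$ of them remain for its $s$ main demands. ◀

For each nonempty $\sigma$, fix a set $A_\sigma$ of exactly $s/2-2D$ receivers whose main demands from $u_\sigma$ are processed by round $o_\sigma$. We define the *balance* $\phi_v(\sigma)$ of a main receiver $v$ recursively. All balances are zero at the empty sequence. If $\sigma$ extends its parent by the set $S$, then the balances in $A_\sigma$ increase by one, those in $S\setminus A_\sigma$ decrease by one, and the others do not change.

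▶ **Lemma 13.** *For all $v$ and $\sigma$, we have $\phi_v(\sigma)\le H$.*

**Proof.** Let $\sigma$ be nonempty and $t=o_\sigma$. At time $t$, the sequences that have been opened but not closed are exactly the nonempty prefixes of $\sigma$, including $\sigma$ itself. Let $p$ be the number of these prefixes $\rho$ whose last set contains $v$, and let $p^+$ be the number with $v\in A_\rho$. Then $\phi_v(\sigma)=2p^+-p$.

Let $N$ be the number of main demands at $v$ with deadline at most $t$. Then $Q_v(t)=t-N-p/2$. Hence the number of all demands at $v$ with deadline at most $t$ is
$$N+\lfloor Q_v(t)\rfloor\ge t-(p+1)/2.$$
These are processed by round $t+D$. So are the $p^+$ main demands counted above, whose deadlines are larger than $t$. It follows that $p^+\le D+(p+1)/2$, that is, $\phi_v(\sigma)\le2D+1$. ◀

▶ **Theorem 14.** *For every integer $D\ge2$, there is an instance with private senders and fractionally feasible deadlines, with $k\le T\le2^{O(D^5\log D)}$, in which every integer schedule has delay larger than $D$. Hence the worst-case delay over such instances with horizon at most $T$ is $\Omega((\log T/\log\log T)^{1/5})$, and the same bound holds with $k$ in place of $T$.*

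**Proof.** We continue under the assumption that the delay is at most $D$. We walk down the tree from the empty sequence for $n/2$ steps, and track the potential $\Psi=\sum_v\phi_v^2$.

Each step changes $\sum_v\phi_v$ by exactly $-4D$. Hence $\sum_v\phi_v\ge-2Dn\ge-nH$ throughout, or equivalently $\sum_v(H-\phi_v)\le2nH$. By Lemma 13, the terms of the last sum are nonnegative. Thus at least $n/2$ receivers have a balance in $[-3H,H]$.

This interval contains at most $5H$ integers. So some $n/(10H)=s$ receivers have a common balance $\alpha\in[-3H,H]$. We extend the current sequence by this set of receivers. The potential increases by
$$s+2\alpha\cdot(-4D)\ \ge\ s-4H^2=36H^2 .$$

After $n/2$ steps, we have $\Psi\ge18nH^2$. On the other hand, we change only balances that are at least $-3H$. All balances therefore stay in $[-3H-1,H]$, which gives $\Psi\le16nH^2$. This is a contradiction. ◀

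We finally translate these results to the open shop. Here each job has a processing time on each machine, and it cannot run on two machines simultaneously. When preemption is allowed at arbitrary times, deadline feasibility is a linear program [9].

▶ **Corollary 15.** *Consider an open shop with integer processing times and integer due dates, of which $h$ are distinct. Let $L^*$ be the optimal maximum lateness under arbitrary preemption. Some schedule that starts and preempts operations only at integer times has maximum lateness at most $\lceil L^*\rceil+6\lceil\log_2h\rceil$. There are instances in which every such schedule has maximum lateness $L^*+\Omega((\log h/\log\log h)^{1/5})$, for arbitrarily large $h$.*

**Proof.** Regard jobs as senders, machines as receivers, and units of processing as demands. A preemptive schedule gives a fractional schedule by recording the work done in each round. Conversely, each round of a fractional schedule is a convex combination of matchings, which can be run one after another. For the upper bound, apply Theorem 11 to the due dates increased by $\lceil L^*\rceil$. For the lower bound, use the instances of Theorem 14, which have $L^*\le0$ and $h\le T$. ◀

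## 7 Conclusion

Without release times, rounding a fractional coflow schedule costs $\Theta(\sqrt T)$ extra rounds in the worst case, and the exponent $1/2$ is also the threshold for polynomial-time additive approximation unless P = NP. The lower bounds need only two coflows per node. With one coflow per sender, the worst-case cost is polylogarithmic.

Several questions remain. For private senders, the exponent of the logarithm lies between $1/5$ and $1$, and we do not know its value. It would also be interesting to determine the worst-case delay as a function of the number of nodes.

Finally, Theorem 6 limits algorithms that must round an arbitrary fractional schedule. The schedules obtained by stretching an LP solution may have additional slack. An analysis of the time-indexed LP that improves the order of the additive term in rounding by blocks must exploit some such property, because fractional feasibility of the deadlines is not enough.
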